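\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite}
\usepackage{amsmath,amsfonts,amssymb,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}

\newcommand{\col}[1]{\operatorname{col}\left({#1}\right)}
\newcommand{\R}{\mathbb{R}}

\begin{document}
\title{A Short Proof of the LMI Test for Similarity of\\
Nonlinear Systems with Matching Free Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bajaj, Madabushi, Tucker, and Gupta proposed a pointwise Linear Matrix
Inequality (LMI) in a uniformly bounded metric as a test for
$(T_e,\gamma,\delta)$-similarity of two non-deterministic nonlinear systems.
As printed, their theorem lacks a hypothesis that its proof uses: the two
systems must produce the same output when started from the same state with
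zero inputs. We show that this matching condition is necessary for similarity
and does not follow from the LMI. For matched systems, and hence whenever the
conclusion is true, we give a short proof of the theorem with the same
constants and without its cut-locus and feedback assumptions. The proof
divides the inputs and the initial error into finitely many small equal parts.
Each part is handled by an ordinary differential equation with a continuous
feedback, and the triangle inequality adds up the parts without loss.
\end{abstract}

\section{Introduction}\label{sec:introduction}

Simulation relations, exact or approximate, describe when one dynamical
system can reproduce the behavior of another \cite{schaft,girard}.
Pirastehzad, van der Schaft, and Besselink \cite{pirastehzad} introduced an
$\mathcal{L}_2$ version for stable linear systems, called
$(\gamma,\delta)$-similarity. Bajaj, Madabushi, Tucker, and Gupta \cite{bajaj}
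carried it over to nonlinear systems with arbitrary initial states on a time
interval $[0,T_e)$. Their main theorem \cite[Sec.~II-C]{bajaj} states that
similarity follows from a pointwise LMI in a dual metric $W(x)$ and a matrix
function $Y(x)$.

The argument in \cite{bajaj} comes from the control contraction metrics of
Manchester and Slotine \cite{ccm,rccm}. That theory offers two routes from an
LMI to a bound on trajectories. The first integrates a gain along a minimizing
geodesic from a reference to the current state, and estimates the energy by
moving this geodesic with the flow for a short time \cite{rccm,zhao,bajaj}.
The resulting feedback can be discontinuous on the cut locus. One therefore
assumes that almost no time is spent there, or works with Dini derivatives
\cite{singh}, and the existence of closed-loop solutions is a separate
question. In \cite{bajaj}, the existence of the input is referred to
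\cite{ccm}. The second route makes an entire path the state of the controller
\cite{ccm,wang}. It requires solving an evolution equation in a space of
paths, which \cite{wang} approximates numerically by finitely many nodes. In
discrete time, paths can be propagated by composition and this difficulty is
absent \cite{dejong}.

In this work, we avoid both the discontinuous feedback and the evolution of
paths. We run $N$ copies of the system. Copy $j$ receives the fraction $j/N$
of the external input and tracks copy $j-1$. For large $N$, neighboring copies
stay so close that the feedback between them is continuous. Each link obeys
$1/N$ times the desired bound, with no error term, so a finite $N$ suffices
and no limit is taken. The LMI is used once, to bound the derivative of a
scalar function. The proof needs no variational system, Schur complement, or
cut-locus theory. The existence of the trajectory and the square integrability
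of the driving input come out of the same construction, for $\mathcal{C}^1$
dynamics that need not be affine in any input.

The statement itself needs one correction. Similarity, as defined in
\cite{bajaj}, forces the two systems to have equal outputs from equal initial
states under zero inputs. The LMI does not imply this, and the printed theorem
fails for two stable scalar linear systems. We prove a bound that follows from
the LMI alone, and it gives the conclusion of \cite{bajaj} whenever this
necessary condition holds.

Several ingredients are borrowed. Integrating the gain along a geodesic,
interpolating the disturbance, and using the first variation of energy are due
to \cite{ccm,rccm}. Lemma~\ref{lem:endpoint} is a pointwise form of their
energy inequality (compare \cite[Eq.~(33)]{zhao}), which we derive directly
from the dual LMI. Replacing a path by a broken geodesic is a classical device
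of Morse theory \cite[\S16]{milnor}, and adding local comparisons along a
chain is also the idea of path coupling \cite{bubley}. Our contribution is to
use such a chain as an exact finite-dimensional construction of the driving
input.

Section~\ref{sec:similarity} sets up the problem and proves the theorem.
Section~\ref{sec:conditions} shows that the matching condition is necessary
and gives the counterexample. Section~\ref{sec:conclusion} concludes.

\paragraph*{Notation}
We write $\col{\cdot,\cdot}$ for stacked vectors, $|\cdot|$ for the Euclidean
norm, and $\mathcal{L}_{2,T}$ for the square-integrable signals on $[0,T]$.
For $P\succ0$, let $|v|_P^2=v^\top Pv$ and
$\|v\|_{P,T}^2=\int_0^T|v(t)|_P^2\,dt$. Dots denote derivatives in time $t$,
and primes denote derivatives in a path parameter $s\in[0,1]$. The derivative
of $W$ in the direction $\xi$ is $\partial_\xi W$. A \emph{uniformly bounded
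dual metric} is a smooth symmetric matrix function $W$ on $\R^n$ whose inverse
$M$ satisfies $\alpha_1\mathbf{I}\preceq M(x)\preceq\alpha_2\mathbf{I}$ for
constants $\alpha_2\geq\alpha_1>0$. The Riemannian distance of $M$ is $\rho$.
Thus $\rho(a_0,a_1)^2$ is the least energy $\int_0^1|c'|_{M(c)}^2\,ds$ of a
path $c$ from $a_0$ to $a_1$.

\section{$(T_e,\gamma,\delta)$-Similarity via a Finite Chain}
\label{sec:similarity}

We first list the textbook facts that we use. We then recall the setting of
\cite{bajaj} and prove the theorem.

\subsection{A Refresher on Geodesics and Differential Equations}

Let $W$ be a uniformly bounded dual metric. In terms of the \emph{momentum}
$p=M(c)c'$, the equation of a geodesic $c$ is
\begin{equation}\label{eq:geodesic}
  c'=Wp,\qquad
  2\xi^\top p'=-p^\top(\partial_\xi W)p\quad\forall\,\xi\in\R^n.
\end{equation}
This is the Euler--Lagrange equation of the energy, rewritten with
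$\partial_\xi M=-M(\partial_\xi W)M$. The metric is complete, because $\rho$
is equivalent to the Euclidean distance.

\begin{itemize}
\item[(F1)] Geodesics extend to all parameter values, and any two points are
joined by a minimizing geodesic (Hopf--Rinow, \cite[\S10]{milnor}).

\item[(F2)] There is an open set $\mathcal{U}\subset\R^n\times\R^n$,
containing every pair $(a,a)$, on which the minimizing geodesic from $a_0$ to
$a_1$ is unique and depends smoothly on $(a_0,a_1)$. On $\mathcal{U}$, the
first variation formula reads $\nabla_{a_0}\rho^2=-2p(0)$ and
$\nabla_{a_1}\rho^2=2p(1)$ \cite[\S\S10, 12]{milnor}.

\item[(F3)] Let $F(t,\xi)$ be defined on a relatively open subset $\Omega$ of
$[t_0,t_1]\times\R^n$. Suppose it is measurable in $t$, continuous in $\xi$,
and bounded on each compact set by an integrable function of $t$. Then
$\dot\xi=F(t,\xi)$ has a maximal absolutely continuous solution from each
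$(t_0,\xi_0)\in\Omega$. If its graph stays in a compact subset of $\Omega$, it
is defined on all of $[t_0,t_1]$ (Carath\'eodory, \cite[Sec.~I.5]{hale}).
\end{itemize}

\subsection{System Model and Definition}

The two systems to be compared are
\begin{align*}
  \Sigma_1&:\quad \dot x_1=f_1(x_1,u_1,d_1), & y_1&=g_1(x_1),\\
  \Sigma_2&:\quad \dot x_2=f_2(x_2,u_2,d_2,u_d), & y_2&=g_2(x_2),
\end{align*}
with $f_i,g_i\in\mathcal{C}^1$, states $x_i\in\R^{n_i}$, inputs $u_i$,
disturbances $d_i$, and a driving input $u_d$. Put $x=\col{x_1,x_2}\in\R^n$,
$w=\col{u_1,u_2,d_1,d_2}$, and $z=\col{y_1-y_2,u_d}$. Together the systems
take the form
\begin{equation}\label{eq:composite}
  \dot x=f(x,w,u_d),\qquad z=g(x,u_d),
\end{equation}
with initial state $x_0=\col{x_{1,0},x_{2,0}}$. For positive constants
$\gamma,\delta,\mu,\eta$, define $Q\succ0$ and $R\succ0$ by
\begin{align*}
  |w|_Q^2&=\gamma|u_1-u_2|^2+\delta\left(|u_1|^2+|u_2|^2\right)\\
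         &\quad+\mu\left(|d_1|^2+|d_2|^2\right),\\
  |z|_R^2&=|y_1-y_2|^2+\eta|u_d|^2.
\end{align*}

A \emph{free response} is a solution $x^*$ of \eqref{eq:composite} with $w=0$
and $u_d=0$. Its output is $z^*=g(x^*,0)$. In \cite{bajaj}, the horizon
$T_e\in(0,\infty]$ lies below the escape times of the systems. Of this
convention we use only that free responses exist on $[0,T_e)$. A signal on
$[0,T_e)$ is \emph{admissible} if it lies in $\mathcal{L}_{2,T}$ for all
$T<T_e$.

\begin{definition}[$(T_e,\gamma,\delta)$-similarity \cite{bajaj}]
\label{def:similarity}
System $\Sigma_2$ is $(T_e,\gamma,\delta)$-similar to $\Sigma_1$ if there are
positive $\gamma,\delta,\mu,\eta$ and a continuous $b:\R^n\to[0,\infty)$,
vanishing whenever $x_{1,0}=x_{2,0}$, with the following property. For each
$x_0$ and each admissible $w$, some admissible $u_d$ yields a response with
\begin{equation}\label{eq:similarity}
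  \|z\|_{R,T}^2\leq\|w\|_{Q,T}^2+b(x_0)\quad\forall\,T\in(0,T_e).
\end{equation}
\end{definition}

The condition on $b$ presupposes $n_1=n_2$. The case in which $b(x_0)=0$ and
$w$ is the zero signal is excluded in \cite{bajaj}. Our results hold with or
without this exclusion. Also, \cite{bajaj} treats the response as determined
by the inputs. We construct the response together with $u_d$, so the proof of
Theorem~\ref{thm:main} does not use uniqueness.

\begin{definition}[Matching]\label{def:matched}
Systems $\Sigma_1$ and $\Sigma_2$ with $n_1=n_2$ are \emph{matched} if every
free response with $x_{1,0}=x_{2,0}$ satisfies $y_1=y_2$ on $[0,T_e)$.
\end{definition}

\subsection{The LMI Condition and Its Proof}

Let $A,B,E$ be the Jacobians of $f$ in $x,w,u_d$, and let $C,D$ be the
Jacobians of $g$ in $x,u_d$. Let $W(x)$ be a uniformly bounded dual metric and
$Y(x)$ a continuous matrix function (it is smooth in \cite{bajaj}). The LMI of
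\cite{bajaj} asks that, for all $(x,w,u_d)$,
\begin{equation}\label{eq:LMI}
  \begin{bmatrix}
    \mathcal{W} & (CW+DY)^\top & B\\
    CW+DY & R^{-1} & \mathbf{0}\\
    B^\top & \mathbf{0} & Q
  \end{bmatrix}\succeq0,
\end{equation}
where $\mathcal{W}=\partial_fW-AW-WA^\top-EY-Y^\top E^\top$.

For a geodesic $c:[0,1]\to\R^n$ with momentum $p$, set
\begin{equation*}
  \kappa(c)=\int_0^1Y(c(s))\,p(s)\,ds.
\end{equation*}
For $(a_0,a_1)\in\mathcal{U}$, let $\kappa(a_0,a_1)$ be the value of $\kappa$
on the minimizing geodesic from $a_0$ to $a_1$. By (F2), this function is
continuous on $\mathcal{U}$.

The following lemma is the only place where the LMI is used. It involves
neither time nor trajectories.

\begin{lemma}\label{lem:endpoint}
Suppose \eqref{eq:LMI} holds. Let $c$ be a geodesic with momentum $p$, let
$w_0,w_1,v_0$ be vectors, and put $v_1=v_0+\kappa(c)$. Then
\begin{multline}\label{eq:endpoint}
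  2p(1)^\top f(c(1),w_1,v_1)-2p(0)^\top f(c(0),w_0,v_0)\\
  \leq|w_1-w_0|_Q^2-|g(c(1),v_1)-g(c(0),v_0)|_R^2.
\end{multline}
\end{lemma}
\begin{proof}
Let $\omega=w_1-w_0$ and $v(s)=v_0+\int_0^sY(c)p$. Evaluate $f$, $g$, and all
matrices at $(c(s),w_0+s\omega,v(s))$. The chain rule gives
$f'=(AW+EY)p+B\omega$ and $g'=(CW+DY)p$. By \eqref{eq:geodesic} with $\xi=f$,
\begin{equation*}
  (2p^\top f)'=-p^\top\mathcal{W}p+2p^\top B\omega
  \leq|\omega|_Q^2-|g'|_R^2,
\end{equation*}
where the inequality is \eqref{eq:LMI} tested on the vector
$\col{p,-Rg',-\omega}$. Integrate over $[0,1]$ and use
$|\int_0^1g'|_R^2\leq\int_0^1|g'|_R^2$.
\end{proof}

We now state the main result. Its first assertion needs neither matching nor
$n_1=n_2$.

\begin{theorem}\label{thm:main}
Suppose a uniformly bounded dual metric $W$ and a continuous $Y$ satisfy
\eqref{eq:LMI}. Let $x^*$ be a free response on $[0,T_e)$. For every $x_0$ and
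every admissible $w$, there are a piecewise continuous $u_d$ and a solution of
\eqref{eq:composite} on $[0,T_e)$ from $x_0$ such that, for all $T<T_e$,
\begin{equation}\label{eq:main}
  \|z-z^*\|_{R,T}^2\leq\|w\|_{Q,T}^2+\rho(x^*(0),x_0)^2.
\end{equation}
In particular, if the systems are matched, then $\Sigma_2$ is
$(T_e,\gamma,\delta)$-similar to $\Sigma_1$, with the constants of
\eqref{eq:LMI} and $b(x_0)=\rho(\col{x_{1,0},x_{1,0}},x_0)^2$.
\end{theorem}
\begin{proof}
\emph{Step 1: Growth of $f$.}
Given $(x,v)$ and a unit vector $q$, let $c$ be the geodesic with $c(1)=x$ and
$p(1)=q$, which exists by (F1). Lemma~\ref{lem:endpoint} with $w_0=0$ gives
\begin{equation*}
  2q^\top f(x,w,v)\leq|w|_Q^2+2p(0)^\top f(c(0),0,v-\kappa(c)).
\end{equation*}
The last term is continuous in $(x,v,q)$ and does not involve $w$. Maximizing
over $q$, we find for each bounded set of pairs $(x,v)$ a constant $L$ with
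\begin{equation}\label{eq:growth}
  2|f(x,w,v)|\leq|w|_Q^2+L\quad\text{for all }w.
\end{equation}

\emph{Step 2: The chain.}
Fix $I=[t_0,t_1]\subset[0,T_e)$ and a starting state $x(t_0)$. Define
$\beta\geq0$ on $I$ by
\begin{equation*}
  \beta(t)^2=\rho(x^*(t_0),x(t_0))^2+\int_{t_0}^t|w|_Q^2.
\end{equation*}
Let $S$ be the compact set of points within $\rho$-distance $\beta(t_1)$ of
$x^*(I)$. Choose $N$ so large that
\begin{equation}\label{eq:N}
  a_0\in S,\ \ \rho(a_0,a_1)\leq\beta(t_1)/N
  \ \Longrightarrow\ (a_0,a_1)\in\mathcal{U}.
\end{equation}
Cut a minimizing geodesic from $x^*(t_0)$ to $x(t_0)$ into $N$ equal pieces,
and call the division points $x^0(t_0),\dots,x^N(t_0)$. Put $x^0=x^*$ and
$v^0=0$. For $j=1,\dots,N$ in turn, solve
\begin{equation}\label{eq:chain}
  \dot x^j=f\big(x^j,\tfrac jNw,v^j\big),\quad
  v^j=v^{j-1}+\kappa(x^{j-1},x^j),
\end{equation}
and write $z^j=g(x^j,v^j)$. We claim that $x^j$ exists on $I$, that $v^j$ is
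continuous, and that for $t\in I$,
\begin{equation}\label{eq:link}
  \rho\big(x^{j-1}(t),x^j(t)\big)^2+\int_{t_0}^t|z^j-z^{j-1}|_R^2
  \leq\frac{\beta(t)^2}{N^2}.
\end{equation}

Assume the claim for all smaller indices. Then $x^{j-1}(t)\in S$ by the
triangle inequality. By \eqref{eq:growth}, fact (F3) applies to
\eqref{eq:chain} on
$\Omega=\{(t,\xi)\in I\times\R^n:(x^{j-1}(t),\xi)\in\mathcal{U}\}$, and the
initial point lies in $\Omega$ by \eqref{eq:N}. Take a maximal solution. By
(F2), the derivative of $\rho(x^{j-1},x^j)^2$ is, almost everywhere, the left
side of \eqref{eq:endpoint} for the geodesic from $x^{j-1}$ to $x^j$, with
$w_0=\frac{j-1}{N}w$, $w_1=\frac jNw$, and $v_0=v^{j-1}$. Hence
\begin{equation*}
  \frac{d}{dt}\rho(x^{j-1},x^j)^2\leq\frac{|w|_Q^2}{N^2}-|z^j-z^{j-1}|_R^2.
\end{equation*}
The initial distance is $\beta(t_0)/N$, so \eqref{eq:link} holds as long as
the solution exists. By \eqref{eq:N} and \eqref{eq:link}, its graph stays in a
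compact subset of $\Omega$. It therefore exists on $I$, and $v^j$ is
continuous because $\kappa$ is. This proves the claim.

\emph{Step 3: Adding the links.}
The pair $x=x^N$, $u_d=v^N$ solves \eqref{eq:composite} on $I$ with the full
input $w$. The left side of \eqref{eq:link} is a squared distance in the
product of $(\R^n,\rho)$ with the $R$-weighted space $\mathcal{L}_2[t_0,t]$.
Each of the $N$ links has length at most $\beta(t)/N$ in this product, so the
triangle inequality gives
\begin{multline}\label{eq:dissipation}
  \rho(x^*(t),x(t))^2+\int_{t_0}^t|z-z^*|_R^2\\
  \leq\rho(x^*(t_0),x(t_0))^2+\int_{t_0}^t|w|_Q^2,\qquad t\in I.
\end{multline}
Apply this construction on consecutive intervals with endpoints
$0=t_0<t_1<\dots\uparrow T_e$, starting each from the state already reached.
The inequalities \eqref{eq:dissipation} telescope to \eqref{eq:main}. On each
$[0,T]$, the input $u_d$ consists of finitely many bounded continuous pieces,
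so it is admissible.

Finally, for matched systems take the free response from
$\col{x_{1,0},x_{1,0}}$. Then $z^*=0$, and \eqref{eq:main} is
\eqref{eq:similarity} with the stated $b$. This $b$ is continuous and vanishes
when $x_{1,0}=x_{2,0}$.
\end{proof}

Step 1 serves only to admit unbounded $w$. The constants and the function $b$
are those of \cite{bajaj}. That work makes two further assumptions: that the
driving input of similar systems is a state feedback, and that the state
spends almost no time in the cut locus of the reference. Neither was used.

\begin{remark}\label{rem:feedback}
If $W$ is constant, we may take $\mathcal{U}=\R^n\times\R^n$ and $N=1$. Then
$u_d=\kappa(x^*,x)$ is the geodesic feedback of \cite{ccm,rccm}. For $N>1$ the
chain uses $w$, as Definition~\ref{def:similarity} permits. We do not claim
that the geodesic feedback is well posed in general.

Any solution that this feedback does have satisfies \eqref{eq:main}, by the
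usual comparison argument \cite{ccm,singh}. Indeed, let $u_d(t)=\kappa(c_t)$
for a minimizing geodesic $c_t$ from $x^*(t)$ to $x(t)$. The absolutely
continuous function $\tau\mapsto\rho(x^*(\tau),x(\tau))^2$ is at most the
energy of the path
\begin{equation*}
  c_t(s)+(1-s)\big(x^*(\tau)-x^*(t)\big)+s\big(x(\tau)-x(t)\big),
\end{equation*}
with equality at $\tau=t$. For almost every $t$, its derivative thus equals
the first variation $2p(1)^\top\dot x-2p(0)^\top\dot x^*$, and
Lemma~\ref{lem:endpoint} applies.
\end{remark}

\section{A Necessary and Sufficient Condition}\label{sec:conditions}

Matching is not among the hypotheses listed in \cite{bajaj}. It enters the
proof there when the endpoint $\col{x_1(t),x_1(t)}$ of the geodesic is treated
as a solution with zero inputs and zero output. We now show that adding it
excludes no pair of similar systems.

\begin{theorem}\label{thm:iff}
Let $n_1=n_2$. If $\Sigma_2$ is $(T_e,\gamma,\delta)$-similar to $\Sigma_1$,
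then the systems are matched. Consequently, when a uniformly bounded dual
metric $W$ and a continuous $Y$ satisfy \eqref{eq:LMI}, similarity holds if
and only if the systems are matched.
\end{theorem}
\begin{proof}
Let $x_{1,0}=x_{2,0}$ and $T<T_e$. Choose an admissible $w$ that vanishes on
$[0,T]$ and is nonzero afterwards, so that the excluded case does not occur.
Then \eqref{eq:similarity} gives $\|z\|_{R,T}=0$. Hence $u_d=0$ almost
everywhere on $[0,T]$, and $y_1=y_2$ on $[0,T]$. Since $f\in\mathcal{C}^1$,
the trajectory on $[0,T]$ is the free response. As $T$ is arbitrary, the
systems are matched. The converse is Theorem~\ref{thm:main}.
\end{proof}

The next result shows that the LMI does not enforce matching.

\begin{proposition}\label{prop:counterexample}
The scalar systems
\begin{align*}
  \dot x_1&=-x_1+u_1+d_1, & y_1&=x_1,\\
  \dot x_2&=-2x_2+u_2+d_2+u_d, & y_2&=x_2
\end{align*}
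satisfy \eqref{eq:LMI} with $W=\frac12\mathbf{I}$, $Y=\mathbf{0}$,
$\delta=\mu=4$, and any $\gamma,\eta>0$. However, $\Sigma_2$ is not
$(T_e,\gamma,\delta)$-similar to $\Sigma_1$ for any $T_e>0$ and any constants.
\end{proposition}
\begin{proof}
We have $\mathcal{W}=\operatorname{diag}(1,2)$,
$C^\top RC\preceq2\mathbf{I}$, $BB^\top=2\mathbf{I}$, and
$Q\succeq4\mathbf{I}$. Therefore
\begin{equation*}
  WC^\top RCW+BQ^{-1}B^\top
  \preceq\tfrac12\mathbf{I}+\tfrac12\mathbf{I}\preceq\mathcal{W},
\end{equation*}
which is \eqref{eq:LMI} by a Schur complement. The free response from
$\col{1,1}$ has $y_1=e^{-t}$ and $y_2=e^{-2t}$. The systems are not matched,
and Theorem~\ref{thm:iff} applies.
\end{proof}

This example meets both assumptions of \cite{bajaj}. A constant metric has no
cut locus, and the feedback assumption concerns only similar systems. The
failure also does not depend on inputs that vanish on an initial interval.
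Take $x_0=\col{1,1}$, $u_1\equiv\varepsilon$, and $u_2=d_1=d_2=0$. Then
\eqref{eq:similarity} would force both $u_d$ and $y_1-y_2$ to tend to zero in
$\mathcal{L}_{2,T}$ as $\varepsilon\to0$. By linearity, however, $y_1-y_2$
would tend to $e^{-t}-e^{-2t}$.

\begin{remark}
Theorem~\ref{thm:main} remains useful for unmatched systems, including systems
of different dimensions. Suppose \eqref{eq:LMI} holds, $f(0,0,0)=0$, and
$g_1(0)=g_2(0)$. The choice $x^*=0$ gives \eqref{eq:similarity} with
$b(x_0)=\alpha_2|x_0|^2$. This $b$ vanishes only at $x_0=0$, the initial state
used in the linear theory \cite{pirastehzad}.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

Under the LMI of \cite{bajaj}, two systems of equal dimension are
$(T_e,\gamma,\delta)$-similar exactly when they are matched. The proof
consists of one scalar inequality along a geodesic, a finite chain of ordinary
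differential equations, and the triangle inequality.

For a general metric, the driving input that we construct uses the external
input $w$. We have not determined whether the same constants can always be
achieved by a well-posed controller that measures only the state.

\end{document}
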